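# ON THE UNIQUENESS OF A CONTINUOUS DISTRIBUTION WITH GIVEN MEAN AND R-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lember showed that a continuous distribution on the line is determined by its mean and by its R-function for any one $k\ge2$. A shorter proof is given. It compares two distributions at a single point, where the difference of their integrated distribution functions is largest, and it needs only a finite first moment. The same argument shows that a continuous distribution is the largest, in the convex order, of all distributions with its mean and R-function.

**Key words:** quadratic loss function, R-function, integrated distribution function, convex order.

## 1. PRELIMINARIES

Let $X$ be a real random variable with distribution function $F$ and $E|X|<\infty$. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For $k\ge2$, cutting points $t_1<\dots<t_{k-1}$ divide the line into the cells
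$$(-\infty,t_1],\ (t_1,t_2],\ \dots,\ (t_{k-1},\infty).$$
Denote by $p_i$ the probability that $X$ falls in the $i$th cell, and by $a_i$ the conditional mean of $X$ on that cell.

**Definition 1.1** (see [1]). *The R-function of $F$ is*
$$R_k(t_1,\dots,t_{k-1},F)=\sum_{i=1}^k a_i^2p_i ,$$
*where a cell of probability zero contributes zero.*

When $EX^2<\infty$, the quadratic loss of the partition equals $EX^2-R_k$. For $k=2$, the shape of this loss and its optimal cutting points are studied in [2].

Two formulas follow at once from the definition. If a constant $c$ is subtracted from $X$ and from all cutting points, the value of the R-function becomes
$$\sum_{i=1}^k(a_i-c)^2p_i=R_k-2c\,EX+c^2. \tag{1.1}$$
Hence equalities and inequalities between the R-functions of two variables with the same mean survive a common shift. For a single cut at the origin, with $0<F(0)<1$,
$$R_2(0,F)=\frac{(EX^-)^2}{F(0)}+\frac{(EX^+)^2}{1-F(0)}. \tag{1.2}$$

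We also use the standard identity $E(t-X)^+=\int_{-\infty}^tF(x)\,dx$, obtained by taking expectations in $(t-X)^+=\int_{-\infty}^t\mathbf 1\{X\le x\}\,dx$.

## 2. CONTINUOUS DISTRIBUTIONS

The following uniqueness theorem is due to Lember ([1], Proposition 2.1).

**Proposition 2.1.** *Let $X\sim F$ and $Y\sim G$ have continuous distribution functions and the same finite mean. Suppose that, for some $k\ge2$,*
$$R_k(t_1,\dots,t_{k-1},F)=R_k(t_1,\dots,t_{k-1},G)\quad\text{for all }t_1<\dots<t_{k-1}.$$
*Then $F=G$.*

*Proof.* Since $EX=EY$, we may define
$$D(t)=E(t-X)^+-E(t-Y)^+=E(X-t)^+-E(Y-t)^+. \tag{2.1}$$
The first expression gives $D'=F-G$ and $D(-\infty)=0$, and the second gives $D(+\infty)=0$.

Suppose $F\ne G$. After interchanging $X$ and $Y$ if necessary, $D$ attains a positive maximum, and by (1.1) we may assume that it does so at $0$. Then $D'(0)=0$ and $D(0)>0$, that is,
$$F(0)=G(0),\qquad EX^->EY^-,\qquad EX^+>EY^+. \tag{2.2}$$
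In particular $X$ takes both signs with positive probability, so $0<F(0)<1$. Now (1.2) and (2.2) give
$$R_2(0,F)>R_2(0,G), \tag{2.3}$$
which is a contradiction if $k=2$.

If $k>2$, cut at $0,\varepsilon,\dots,(k-2)\varepsilon$ and let $\varepsilon\downarrow0$. The bounded cells together contribute at most $(k\varepsilon)^2$, and the last cell increases to $(0,\infty)$. The common value of the two R-functions therefore tends to both sides of (2.3), again a contradiction. □

The idea of comparing the integrals of $F$ and $G$ at a point where $F=G$ comes from [1]. Looking at the maximum of a difference is the classical way to prove comparison principles for differential equations (see, e.g. [3]). I know of no earlier proof of Proposition 2.1 other than the one in [1], and the present proof shortens it in three places.

First, in [1] the origin is placed at the mean. The R-function is rewritten through the truncated first moment and an integration by parts, and the integral of $F$ is recovered from the resulting quadratic relation, which involves a choice of sign. Here the origin is placed at the cutting point. By (1.2), $R_2$ is then visibly increasing in $EX^-$ and $EX^+$, and no equation has to be solved.

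Second, the argument in [1] finds one crossing point of $F$ and $G$ and then an earlier one. It extends the equality $F=G$ to the interval between them, then to a half-line, and then to the other half-line. These extensions, which are only sketched there, are not needed here: the one point in (2.2) already gives a contradiction.

Third, in [1] the number of cells is reduced by sending cutting points to infinity, a step that relies on a condition on the tails, such as a finite second moment. Merging the cutting points requires no such condition.

## 3. DISTRIBUTIONS WITH ATOMS

The proof above ends in a strict inequality, so it also gives a one-sided statement. In that statement only one of the two distributions has to be continuous.

**Proposition 3.1.** *Let $X\sim F$ and $Y\sim G$ have the same finite mean, and let $G$ be continuous. If $R_k(\cdot,F)\le R_k(\cdot,G)$ everywhere for some $k\ge2$, then*
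$$E(X-t)^+\le E(Y-t)^+\quad\text{for all }t. \tag{3.1}$$

*Proof.* Otherwise the continuous function $D$ in (2.1), which vanishes at $\pm\infty$, attains a positive maximum. Again we may assume that it does so at $0$. Its one-sided derivatives there satisfy
$$F(0-)-G(0)\ \ge\ 0\ \ge\ F(0)-G(0),$$
and $F(0-)\le F(0)$ forces $F(0)=G(0)$. Thus (2.2) and (2.3) hold. For $k=2$ this contradicts the hypothesis. For $k>2$, the passage to the limit used above did not involve continuity of $F$ or $G$, and it turns the hypothesis into $R_2(0,F)\le R_2(0,G)$, contrary to (2.3). □

For variables with equal finite means, (3.1) is equivalent to $X$ being smaller than $Y$ in the convex order ([4], Theorem 3.A.1). A continuous distribution is therefore the largest, in this order, of all distributions sharing its mean and R-function. For $k=2$ it need not be the only one, as the following combination of formulas (3.8) and (4.5) of [1] shows.

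**Example 3.1.** Let $\psi(u)=-\sqrt{u(1-u)}$ on $[0,1]$, and let $Y=\psi'(U)$ with $U$ uniform on $(0,1)$. As $\psi'$ is strictly increasing and integrable, $Y$ has a continuous distribution function $G$ and mean $\psi(1)-\psi(0)=0$.

Choose a strictly increasing sequence $(u_n)_{n\in\mathbb Z}$ with limits $0$ and $1$. Let $X\sim F$ be the conditional mean of $Y$ given which interval $(u_{n-1},u_n]$ contains $U$. Then $X$ is discrete, has mean zero, and is unbounded in both directions.

For each of the two variables, a cut at any $t$ produces the events $\{U\le u\}$ and $\{U>u\}$ for some $u\in(0,1)$. The integrals of the variable over these events are $\psi(u)$ and $-\psi(u)$. Since
$$\frac{\psi(u)^2}{u}+\frac{\psi(u)^2}{1-u}=1,$$
we get $R_2(t,F)=R_2(t,G)=1$ for all $t$. So for $k=2$ it is not enough in Proposition 2.1 that one of the two distributions be continuous.
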